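# Continuous Time Constrained Linear Quadratic Regulator – A Short Proof by Freeing the Initial State

Claude

*Autonomous unpublished manuscript*

***Abstract*— The continuous time infinite horizon linear quadratic regulator is considered for a controllable and observable system, positive definite weights, and inputs restricted to a closed convex set with the origin in its interior. A short proof is given of the main results of Goebel and Subbotin: open loop and feedback optimality conditions, conjugacy of the primal and dual value functions, and local Lipschitz continuity of their gradients on their domains. The adjoint arc is obtained by freeing the initial state, and regularity follows from an observability inequality. No Riccati equation, finite horizon value function, or Maximum Principle is invoked.**

## I. INTRODUCTION

Constrained linear quadratic regulators are often analyzed by reduction to a finite horizon. Near the origin the constraint is inactive, so the solution of the Riccati equation can serve as a terminal cost; see Chmielewski and Manousiouthakis [1] and Scokaert and Rawlings [13]. For continuous time and input constraints, Goebel and Subbotin [5], [6] combined this observation with the duality framework of Rockafellar [10], [11]. They characterized optimal processes and showed that the value function has a locally Lipschitz gradient on its domain.

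The route described in [5] has several layers. The open loop conditions and strict convexity rest on the quadratic form of the value function near the origin. Differentiability then comes from the duality between strict convexity and smoothness. Lipschitz continuity requires a further finite horizon result of Goebel [3]. Another route, valid for general convex costs, goes through the approximation theory of Goebel [4] and the finite horizon duality of Rockafellar and Wolenski [12]. (The comparison here is with the account in [5]; I have not consulted the full text of the journal version [6].)

This note proves all the theorems, corollaries, and the lemma of [5, Section III] under the same assumptions, with one misprinted sign corrected. Two short arguments replace the layers above.

The first is to *prescribe the initial adjoint vector and leave the initial state free*. The adjoint arc then solves an initial value problem, so there is no multiplier to find. A change of the control on $[0,T]$ can be absorbed by the initial state, leaving the tail of the trajectory untouched. One such variation gives the maximum condition.

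The second is that *a unit time interval with small cost contains no saturation*. This gives the transversality condition. Applied to two optimal trajectories on a common interval, it also gives the Lipschitz estimate. As a by-product, the dual gradient is globally Lipschitz, and the primal gradient is Lipschitz on every sublevel set.

Several ingredients are borrowed. The dual problem and the inequality opening Section III are taken from [5], which follows [10], [11]. Monotonicity along pairs of Hamiltonian trajectories goes back to Rockafellar [9], [10]. Replacing linear equality constraints in a minimum norm problem by a linear term and a projection is standard in constrained interpolation; see Micchelli and Utreras [7] and Chui, Deutsch, and Ward [2]. The variation in Lemma 3.1 is the usual free endpoint computation, run backwards in time. The contribution is the way these are combined.

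## II. PRELIMINARIES AND THE DUAL PROBLEM

Subscripts denote time, and controls are locally integrable and identified up to null sets. The problem $\mathcal{CLQR}$ is to minimize

$$J(x,u)=\frac12\int_0^\infty (Cx_t)^TQ\,Cx_t+u_t^TRu_t\,dt$$

for a given $x_0\in\mathbb R^n$, subject to

$$\dot x=Ax+Bu,\qquad u_t\in U\ \text{ a.e.} \tag{1}$$

**Assumption 2.1:** (in force throughout) *$Q$ and $R$ are symmetric positive definite, $(A,B)$ is controllable, $(A,C)$ is observable, and $U$ is a closed convex set with $0\in\operatorname{int}U$.*

Put $\rho(q)=\max_{u\in U}\{q\cdot u-\frac12u^TRu\}$. The dual problem is to minimize

$$J_d(p,w)=\int_0^\infty\rho(B^Tp_t)+\frac12w_t^TQ^{-1}w_t\,dt$$

for a given $p_0\in\mathbb R^n$, subject to

$$\dot p=-A^Tp-C^Tw. \tag{2}$$

A solution of (1) or (2) is a *feasible process* if its cost is finite. The optimal values are $V(x_0)$ and $W(p_0)$, and $\operatorname{dom}V$ is the set where $V$ is finite. The Hamiltonian

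$$H(x,p)=p\cdot Ax-\tfrac12(Cx)^TQ\,Cx+\rho(B^Tp)$$

generates the system

$$\dot x=Ax+B\nabla\rho(B^Tp),\qquad \dot p=-A^Tp+C^TQCx. \tag{3}$$

The *controls* of a solution of (3) are

$$u=\nabla\rho(B^Tp),\qquad w=-QCx. \tag{4}$$

An *extremal* is a solution of (3) on $[0,\infty)$ with $(x_t,p_t)\to(0,0)$.

Besides elementary facts about differential equations, the following are used.

- **(F1)** In a Hilbert space, each point has a unique projection onto a nonempty closed convex set. Bounded closed convex sets are weakly compact.
- **(F2)** A proper convex function on $\mathbb R^n$ is continuous and has a subgradient at each interior point of its domain. If it is lower semicontinuous, it equals its biconjugate [8, Theorems 10.1, 23.4, 12.2].
- **(F3)** If $g$ is continuous on an open set and $f(a')\ge f(a)+g(a)\cdot(a'-a)$ there, then $\nabla f=g$. Indeed, exchanging $a$ and $a'$ bounds the gap in this inequality by $|g(a')-g(a)|\,|a'-a|$.

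Replace $B,C,U,u,w$ by $BR^{-1/2},\,Q^{1/2}C,\,R^{1/2}U,\,R^{1/2}u,\,Q^{-1/2}w$. This preserves the assumptions and leaves $x,p,V,W,H$ unchanged. *For the rest of this section, and in all proofs, $Q$ and $R$ are therefore identity matrices.*

The unique maximizer defining $\rho(q)$ is then the projection $\pi(q)$ of $q$ onto $U$. It satisfies

$$(q-\pi(q))\cdot(u-\pi(q))\le0\qquad\text{for all }u\in U. \tag{5}$$

Taking $u=\pi(q')$ and symmetrizing, and then taking $u=0$, gives

$$(q-q')\cdot(\pi(q)-\pi(q'))\ge|\pi(q)-\pi(q')|^2,\qquad \rho(q)\ge\tfrac12|\pi(q)|^2. \tag{6}$$

Thus $\pi$ is Lipschitz, and $\nabla\rho=\pi$ by (F3). Fix $r>0$ such that $U$ contains the closed ball of radius $r$ about $0$. Then $|\pi(q)|\ge\min\{|q|,r\}$, because a projection lying in $\operatorname{int}U$ equals $q$.

**Lemma 2.2:** (observability) *There are $\kappa,\delta>0$ such that the following hold on every interval $I$ of length one.*

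*(a) If $\dot x=Ax+Bu$, then $\max_I|x|^2\le\kappa\int_I|Cx|^2+|u|^2$.*

*(b) If (2) holds, then $\max_I|p|^2\le\kappa\int_I|B^Tp|^2+|w|^2$.*

*(c) If (2) holds and $\int_I|\pi(B^Tp)|^2+|w|^2\le\delta$, then $\pi(B^Tp)=B^Tp$ on $I$.*

*Proof.* Take $I=[0,1]$. The difference $x_t-e^{At}x_0$ is uniformly bounded by a constant times $\|u\|_{L^2(I)}$. By observability, $a\mapsto\|Ce^{At}a\|_{L^2(I)}$ is a norm on $\mathbb R^n$. Hence $|x_0|$, and then $\max_I|x|$, is bounded by a constant times $\|Cx\|_{L^2(I)}+\|u\|_{L^2(I)}$. This is (a). The same argument gives (b), since $(-A^T,B^T)$ is observable.

For (c), choose $\delta$ with $\kappa\|B\|^2\delta<r^2$, and suppose that $\mu=\max_I|B^Tp|>r$. Then $|B^Tp|\le(\mu/r)|\pi(B^Tp)|$ on $I$, so (b) gives

$$\mu^2\le\kappa\|B\|^2(\mu/r)^2\delta<\mu^2,$$

a contradiction. Hence $|B^Tp|\le r$ on $I$. ∎

Apply the lemma on $[t,t+1]$ and let $t\to\infty$. By (a), $x_t\to0$ along every primal feasible process. By (c) and then (b), solutions of (2) satisfy

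$$\int_0^\infty|\pi(B^Tp)|^2+|w|^2<\infty\quad\Longrightarrow\quad p_t\to0. \tag{7}$$

In view of (6), this covers every dual feasible process.

Let $\mathcal H$ be the space of solutions $z=(x,u)$ of $\dot x=Ax+Bu$ on $[0,\infty)$, with arbitrary initial state, for which $\|z\|^2:=\int_0^\infty|Cx|^2+|u|^2$ is finite. Lemma 2.2(a) gives $\sup_t|x_t|^2\le\kappa\|z\|^2$. Along a Cauchy sequence, $x$ therefore converges uniformly while $u$ and $Cx$ converge in $L^2$, and the limit again solves the equation. So $\mathcal H$ is a Hilbert space, and $z\mapsto x_0$ is a bounded linear map. The primal feasible processes form a closed convex set $K\subset\mathcal H$, on which $J(z)=\frac12\|z\|^2$.

**Lemma 2.3:** (value function) *An optimal process exists from each point of $\operatorname{dom}V$. The function $V$ is convex and lower semicontinuous, and $\operatorname{dom}V$ is an open set containing $0$.*

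*Proof.* The optimal process from $a$ is the projection of $0$ onto $\{z\in K: x_0=a\}$. Convexity of $V$ follows from that of $J$ and $K$. The set $\{V\le c\}$ is compact, being the image under $z\mapsto x_0$ of the weakly compact set $\{z\in K:J(z)\le c\}$.

By controllability, each state can be steered to $0$ in unit time by a continuous control depending linearly on that state. For states in a small open ball $N$ about $0$, this control is bounded by $r$. Thus $N\subset\operatorname{dom}V$. Any feasible process has $x_T\in N$ for some $T$, and its control also brings all nearby initial states into $N$ at time $T$. So $\operatorname{dom}V$ is open. ∎

## III. MAIN RESULTS

Along solutions of (1) and (2), $\frac d{dt}(x\cdot p)=u\cdot B^Tp-w\cdot Cx$. Therefore

$$\tfrac12|Cx|^2+\tfrac12|u|^2+\rho(B^Tp)+\tfrac12|w|^2\ \ge\ \frac d{dt}(x\cdot p), \tag{8}$$

with equality exactly when (4) holds. Feasible processes tend to $0$, so they satisfy

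$$J(x,u)+J_d(p,w)\ge-x_0\cdot p_0. \tag{9}$$

Equality holds in (9) exactly when $(x,p)$ is an extremal with controls $u,w$.

Now take any solution of (3) with $x_t\cdot p_t\to0$. Integrating the equality in (8), whose four terms on the left are nonnegative, shows that both its costs are finite. So it is an extremal and gives equality in (9). By (9), neither of its two processes can be improved. Thus *both processes of an extremal are optimal*, and

$$V(a)+W(b)\ge-a\cdot b\quad\text{for all }a,b,\ \text{ with equality if an extremal starts at }(a,b). \tag{10}$$

The first main step is to show that there are enough extremals.

**Lemma 3.1:** (existence of extremals) *For each $b\in\mathbb R^n$ there is an extremal with $p_0=b$. For each $a\in\operatorname{dom}V$ there is an extremal with $x_0=a$.*

*Proof.* Given $b$, consider the problem with free initial state

$$\text{minimize}\quad\tfrac12\|z\|^2+b\cdot x_0\quad\text{over }z\in K. \tag{11}$$

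Write $b\cdot x_0=\langle g,z\rangle$ with $g\in\mathcal H$. The projection of $-g$ onto $K$ solves (11).

Let $z=(x,u)$ be any solution of (11), and define $p$ by

$$\dot p=-A^Tp+C^TCx,\qquad p_0=b.$$

Fix $T>0$. Let $z'=(x',u')$ agree with $z$ after time $T$. On $[0,T]$, put $u'=\pi(B^Tp)$ and solve the state equation *backwards* from $x'_T=x_T$. Then $z'\in K$. The difference $(\xi,v)=z'-z$ satisfies $\xi_T=0$ and

$$\frac d{dt}(p\cdot\xi)=Cx\cdot C\xi+B^Tp\cdot v.$$

The first order condition for (11), this identity, and (5) give, in turn,

$$0\le\int_0^T(Cx\cdot C\xi+u\cdot v)\,dt+b\cdot\xi_0=\int_0^T(u-B^Tp)\cdot v\,dt\le-\int_0^T|v|^2\,dt.$$

So $v=0$. As $T$ is arbitrary, $u=\pi(B^Tp)$ almost everywhere, and $(x,p)$ solves (3). Feasibility gives $x_t\to0$, and (7) with $w=-Cx$ gives $p_t\to0$. Hence $(x,p)$ is an extremal.

Finally, let $a\in\operatorname{dom}V$. Since $\operatorname{dom}V$ is open, $V$ has a subgradient $-b$ at $a$. This means that $a$ minimizes $a'\mapsto V(a')+b\cdot a'$. The optimal process from $a$ therefore solves (11), and the preceding argument applies to it. ∎

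**Theorem 3.2:** (open loop optimality; [5, Theorem 3.1])

*(a) A primal feasible process $(x,u)$ is optimal if and only if there is an arc $p$ such that $(x,p)$ is an extremal and $u=\nabla\rho(B^Tp)$.*

*(b) A dual feasible process $(p,w)$ is optimal if and only if there is an arc $x$ such that $(x,p)$ is an extremal and $w=-QCx$.*

*For sufficiency, $x_t\cdot p_t\to0$ may replace $(x_t,p_t)\to(0,0)$.*

*Proof.* Sufficiency was shown before (10). Let $(x,u)$ be optimal. Lemma 3.1 gives an extremal with initial state $x_0$; let $(p,w)$ be its dual process. By (10),

$$J(x,u)+J_d(p,w)=V(x_0)+W(p_0)=-x_0\cdot p_0.$$

The equality case of (9) proves (a). For (b), start instead from an extremal with the given $p_0$. ∎

**Theorem 3.3:** (conjugacy; [5, Theorem 3.2]) *For all $a,b\in\mathbb R^n$,*

$$W(b)=\sup_{a'}\{-a'\cdot b-V(a')\},\qquad V(a)=\sup_{b'}\{-a\cdot b'-W(b')\}.$$

*The function $W$ is finite. The first supremum is always attained, and the second is attained when $a\in\operatorname{dom}V$.*

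*Proof.* Lemma 3.1 and (10) give the first formula, finiteness of $W$, and both attainment claims. The second formula, for all $a$, follows from the first by Lemma 2.3 and (F2). ∎

The second main step compares two extremals.

**Lemma 3.4:** (two-sided estimate) *Let extremals start at $(a,b)$ and $(a',b')$, and put $m=-(a-a')\cdot(b-b')$. Then*

$$|a-a'|^2\le\kappa m.$$

*For each $c\ge0$ there is $L_c$, independent of the extremals, such that*

$$|b-b'|^2\le L_c\,m\qquad\text{whenever }V(a),V(a')\le c.$$

*Proof.* Let $\Delta$ denote the difference between the two extremals. By (3) and (6),

$$\frac d{dt}(\Delta x\cdot\Delta p)=|C\Delta x|^2+\Delta u\cdot B^T\Delta p\ge|C\Delta x|^2+|\Delta u|^2.$$

Integration gives

$$\int_0^\infty|C\Delta x|^2+|\Delta u|^2\le m, \tag{12}$$

and Lemma 2.2(a) yields the first estimate.

If $V(a),V(a')\le c$, then optimality gives

$$\int_0^\infty|Cx|^2+|u|^2+|Cx'|^2+|u'|^2\le4c.$$

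So for some integer $j$ with $0\le j\le T:=4c/\delta$, the integral over $[j,j+1]$ is at most $\delta$. By Lemma 2.2(c), neither control saturates there, and so $\Delta u=B^T\Delta p$ on that interval. Lemma 2.2(b), applied to $(\Delta p,-C\Delta x)$, and (12) now give $|\Delta p_j|^2\le\kappa m$. Finally,

$$\Delta p_0=e^{A^Tj}\Delta p_j-\int_0^je^{A^Tt}C^TC\Delta x_t\,dt.$$

By (12) and the Cauchy–Schwarz inequality, $L_c=e^{2\|A\|T}\big(\sqrt\kappa+\|C\|\sqrt T\big)^2$ works. ∎

**Theorem 3.5:** (regularity and the Hamiltonian system; [5, Lemma 3.3, Corollaries 3.4 and 3.5, Theorem 3.9])

*(a) The functions $V$ and $W$ are continuously differentiable on $\operatorname{dom}V$ and $\mathbb R^n$, respectively, and*

$$b=-\nabla V(a)\iff a=-\nabla W(b)\iff\text{an extremal starts at }(a,b).$$

*(b) The gradient $\nabla W$ is globally Lipschitz. The gradient $\nabla V$ is Lipschitz on each set $\{V\le c\}$, and locally Lipschitz on $\operatorname{dom}V$.*

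*(c) The function $V$ is strongly convex on $\operatorname{dom}V$, and $W$ is strictly convex.*

*(d) If points $a_i\in\operatorname{dom}V$ converge to $a\notin\operatorname{dom}V$, then $|\nabla V(a_i)|\to\infty$.*

*Proof.* Since $m\le|a-a'|\,|b-b'|$, Lemma 3.4 gives

$$|a-a'|\le\kappa|b-b'|,\qquad\text{and}\qquad|b-b'|\le L_c|a-a'|\ \text{ if }V(a),V(a')\le c.$$

Together with Lemma 3.1, this shows that the initial points of extremals form the graph of a bijection $\phi:\operatorname{dom}V\to\mathbb R^n$. Its inverse is Lipschitz, and $\phi$ is Lipschitz on sublevel sets of $V$. As $V$ is continuous on its open domain, $\phi$ is locally Lipschitz.

For $b=\phi(a)$ and arbitrary $a',b'$, (10) gives

$$V(a')\ge V(a)-b\cdot(a'-a),\qquad W(b')\ge W(b)-a\cdot(b'-b).$$

By (F3), $\nabla V=-\phi$ and $\nabla W=-\phi^{-1}$. This proves (a) and (b).

The inequality $m\ge|a-a'|^2/\kappa$ now says that $\nabla V$ is strongly monotone and $\nabla W$ is strictly monotone, which is (c). If (d) failed, a subsequence of $\phi(a_i)$ would converge to some $b$. Then $a=\phi^{-1}(b)\in\operatorname{dom}V$, a contradiction. ∎

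**Corollary 3.6:** (Hamilton–Jacobi equations; [5, Corollary 3.6]) *$H(a,-\nabla V(a))=0$ for $a\in\operatorname{dom}V$, and $H(-\nabla W(b),b)=0$ for $b\in\mathbb R^n$.*

*Proof.* The $C^1$ function $H$ is constant along solutions of (3), so it equals $H(0,0)=0$ along extremals. Apply Theorem 3.5(a). ∎

**Theorem 3.7:** (feedback optimality; [5, Theorem 3.8])

*(a) A primal feasible process $(x,u)$ is optimal if and only if $u_t=\nabla\rho(-B^T\nabla V(x_t))$ for almost all $t$. Equivalently, $u_t$ maximizes $-u^TB^T\nabla V(x_t)-\frac12u^TRu$ over $u\in U$.*

*(b) A dual feasible process $(p,w)$ is optimal if and only if $w_t=QC\nabla W(p_t)$ for almost all $t$. Equivalently, $w_t$ maximizes $w^TC\nabla W(p_t)-\frac12w^TQ^{-1}w$.*

*Proof.* A time shift of an extremal is an extremal. Hence $p_t=-\nabla V(x_t)$ and $x_t=-\nabla W(p_t)$ along each extremal, and Theorem 3.2 gives necessity.

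Conversely, a primal feasible arc stays in $\operatorname{dom}V$, since its tails are feasible. By Theorem 3.5(b), the two closed loop equations have locally Lipschitz right-hand sides on the open sets $\operatorname{dom}V$ and $\mathbb R^n$. Their solutions are therefore unique. So a feasible process obeying the feedback coincides with the optimal process that Lemma 3.1 supplies from the same initial point. ∎

## IV. EXAMPLES

In both examples, $n=1$, $A=0$, and $B=C=Q=R=1$.

### A. The primal gradient need not be globally Lipschitz

Let $U=[-1,1]$, as in [5, Example 3.7]. Then $\operatorname{dom}V=\mathbb R$, and $\rho(q)=|q|-\frac12$ for $|q|\ge1$. Corollary 3.6 and convexity give $V'(a)=\frac12(a^2+1)$ for $a\ge1$. So the different treatment of $\nabla V$ and $\nabla W$ in Theorem 3.5(b) is necessary.

### B. The sign of the dual feedback

In [5, Theorem 3.8(b)], the dual feedback is printed as $w=-QC\nabla W(p)$. Let $U=\mathbb R$. The extremals are the solutions of $\dot x=p$, $\dot p=x$ with $x=-p$, so $W'(p)=p$. Since $\dot p=-w$, the printed formula leads to $\dot p=p$, which has infinite cost unless $p_0=0$. The optimal control is $w=p$, as in Theorem 3.7(b). The corrected sign is also the one implied by equation (8) and Corollary 3.5 of [5].
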